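# A Variance Proof of Community Separation for Weighted Snippet Shift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SPLITTER algorithm of Zhang, Han, Shou, Lu and La Porta clusters trajectory snippets by weighted mean shift with the Epanechnikov kernel. Its divide-and-conquer strategy rests on a separation theorem: if the snippets form communities that are more than γ apart, and the bandwidth satisfies h ≤ γ/√2, then snippets from different communities never converge to the same mode. The published proof uses two geometric arguments, each with its own hyperplane and case distinction. We prove the theorem, in every dimension and for all positive weights, by one induction without cases. The only tool is the fact that a mean squared distance equals a variance plus the squared distance to the mean. A planar example shows that the constant √2 in the theorem cannot be improved.

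## 1. INTRODUCTION

Weighted snippet shift [10] clusters a finite set of weighted points in Euclidean space. It places a ball of radius h at each point and repeatedly moves the ball to the weighted mean of the points it covers. Points whose balls stop at the same center form a cluster. SPLITTER uses this procedure, with smaller and smaller bandwidths, to find sequential patterns in semantic trajectories.

To save work, SPLITTER divides the points into communities that are more than γ apart, clusters each one alone, and discards those with too little support. This raises two questions: (1) Can a ball that starts in one community pick up a point of another? (2) Can balls from two communities stop at the same center? The main theorem of Zhang et al. [10, Theorem 2], together with its two lemmas, answers both in the negative when h ≤ γ/√2.

The difficulty is the constant. Suppose that a ball is centered at the mean (0, 0) of two equally weighted points (−h, 0) and (h, 0), and that it covers a new point z. The triangle inequality places z only within 2h of the old points. However, the two squared distances from z to the old points average to h² + ‖z‖² ≤ 2h², so one of the distances is at most √2·h. The same averaging works for every window of the algorithm.

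**Contributions.**

(1) We give a short, self-contained proof of the separation theorem under its original hypothesis h ≤ γ/√2. It consists of Equation 2, Lemma 1 and the three sentences that prove Theorem 2.

(2) We show that for every h > γ/√2, the conclusion fails for some planar point set with integer weights and two γ-communities.

For completeness, we also derive the other two theorems of [10], on convergence and pruning, by known arguments. Theorems 1–3 are numbered as in [10].

## 2. PRELIMINARIES

### 2.1 Problem Description

Let S be a finite collection of points in ℝᵈ, called *snippets*, where each u ∈ S has a weight w_u > 0. For a nonempty A ⊆ S, write w(A) for its total weight. Its weighted average, mean and variance are

$$
\mathbb E_{u\in A}\,f(u)=\frac{1}{w(A)}\sum_{u\in A}w_u f(u),\qquad
m(A)=\mathbb E_{u\in A}\,u,\qquad
V(A)=\mathbb E_{u\in A}\|u-m(A)\|^2 .
$$

**DEFINITION 1 (WEIGHTED SNIPPET SHIFT).** Fix a bandwidth h > 0. The *window* at y ∈ ℝᵈ is N(y) = {u ∈ S : ‖u − y‖ ≤ h}. The *run* from x ∈ S is the sequence of *centers*

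$$
y^{(0)}=x,\qquad y^{(k+1)}=m\big(N(y^{(k)})\big).
$$

Its limit is the *mode* of x.

The following known theorem says that modes exist. Our proof of separation does not use it.

**THEOREM 1.** *The run from any x ∈ S is well defined and eventually constant.*

PROOF. Deferred to the Appendix. ∎

**DEFINITION 2 (γ-COMMUNITY).** Let S be partitioned into clusters, and let γ > 0. Join two clusters when a point of one is at distance at most γ from a point of the other. A *γ-community* is the union of the clusters in a connected component of this graph.

Thus the communities partition S, and each community C satisfies

$$
u\in C,\quad z\in S,\quad \|u-z\|\le\gamma\quad\Longrightarrow\quad z\in C. \tag{1}
$$

The problem is to show that, for h ≤ γ/√2, snippets in different γ-communities have different modes.

### 2.2 Overview of the Proof

For every nonempty A ⊆ S and every z ∈ ℝᵈ, the classical König–Huygens identity states that

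$$
\mathbb E_{u\in A}\|u-z\|^2=V(A)+\|m(A)-z\|^2. \tag{2}
$$

To verify it, write u − z = (u − m(A)) + (m(A) − z) and expand the square. The cross term averages to zero.

We show that each center is the mean of a set of variance at most h². For a point z in the window at that center, both terms on the right of Equation 2 are then at most h². Their sum 2h² explains the constant √2.

## 3. SEPARATING THE COMMUNITIES

### 3.1 Window Confinement via Variance

We first show that the windows of a run stay in the community where it starts.

**LEMMA 1.** *Let C be a γ-community and let h ≤ γ/√2. In the run from any x ∈ C, every window is a nonempty subset of C.*

PROOF. Call a point y *anchored* if y = m(A) for some nonempty A ⊆ C with V(A) ≤ h². The first center x is anchored, with A = {x}. By induction, it suffices to prove the following three claims for an anchored point y = m(A).

(a) *N(y) is nonempty.* The average of ‖u − y‖² over A is V(A) ≤ h², so some u ∈ A lies in N(y).

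(b) *N(y) ⊆ C.* For z ∈ N(y), Equation 2 gives

$$
\mathbb E_{u\in A}\|u-z\|^2=V(A)+\|y-z\|^2\le 2h^2\le\gamma^2 .
$$

So some u ∈ A has ‖u − z‖ ≤ γ, and z ∈ C by (1).

(c) *The next center m(N(y)) is anchored.* By (a) and (b), N(y) is a nonempty subset of C. By Equation 2,

$$
V(N(y))\le \mathbb E_{u\in N(y)}\|u-y\|^2\le h^2. \qquad ∎
$$

**THEOREM 2.** *Let C and C′ be distinct γ-communities and let h ≤ γ/√2. If the runs from x ∈ C and x′ ∈ C′ converge to y and y′, then y ≠ y′.*

PROOF. Every center is the mean of one of the finitely many subsets of S, so the limit of a run is one of its centers. By Lemma 1, N(y) and N(y′) are nonempty subsets of the disjoint sets C and C′. Hence N(y) ≠ N(y′), and so y ≠ y′. ∎

Lemma 1 also shows that deleting S ∖ C changes no run that starts in C. This is what allows SPLITTER to cluster each community alone.

For the pruning rule, each snippet carries a set of *visitors*, and the *support* of a set of snippets is the size of the union of their visitor sets. A cluster must have support at least a threshold σ to be reported as a fine-grained pattern.

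**THEOREM 3.** *Let h ≤ γ/√2, and let C be a γ-community with support less than σ. When S is clustered by modes, no cluster that meets C, and no subset of such a cluster, is a fine-grained pattern.*

PROOF. By Theorem 2, such a cluster is contained in C. Every subset of C has support less than σ. ∎

### 3.2 Discussion

**Early stopping.** The implementation in [10] stops a run once its step is small. Lemma 1 covers every center, so separation holds wherever the two runs are stopped. It also comes with a margin. Let y = m(A) and y′ = m(A′) be centers of the two runs in Theorem 2, anchored by A ⊆ C and A′ ⊆ C′. Two applications of Equation 2 give

$$
\gamma^2<\mathbb E_{u'\in A'}\mathbb E_{u\in A}\|u-u'\|^2=V(A)+V(A')+\|y-y'\|^2 ,
$$

and therefore ‖y − y′‖² > γ² − 2h².

**Open windows.** Definition 1 uses closed balls, as does Algorithm 2 of [10]. The density estimate in that paper uses open balls. For open windows, replace "≤ h²" and "≤ 2h²" by strict inequalities throughout the proof of Lemma 1. The proofs of Theorems 1–3 are unchanged.

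**The constant.** The averaging argument loses nothing, even in the plane.

**THEOREM 4.** *For every h > γ/√2, there is a finite set S ⊂ ℝ² with positive integer weights, partitioned into two γ-communities, in which a point of one community and a point of the other have the same mode.*

PROOF. Deferred to the Appendix. ∎

Theorem 4 concerns arbitrary initial clusters, as allowed in Theorem 2. We do not claim that its partition arises from an earlier round of SPLITTER.

## 4. COMPARISON WITH THE ORIGINAL PROOF

Table 1 compares the two proofs. The plan of confining the windows by induction is due to Zhang et al. [10, Lemmas 1 and 2]. The change is in the invariant. Their induction records which community a window belongs to. Ours records that the center is the mean of a subset of that community with small variance.

**Table 1: The steps of the two proofs.**

| Step | Proof in [10] | Present proof |
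|---|---|---|
| No outside point enters a window | Two spheres, separate or intersecting; in the second case, their hyperplane of intersection, a projection onto it, and a half-space estimate | Equation 2 and averaging |
| Windows are nonempty | Implicit | The same variance bound |
| Modes differ | Two cases according to window size, a second hyperplane, and the fixed-point equation of a mode | Nonempty disjoint windows differ |

The variance bound replaces the first geometric argument. The second is unnecessary once the windows are known to be nonempty.

## 5. RELATED WORK

The closest work is that of Zhang et al. [10], who introduced weighted snippet shift and γ-communities and proved Theorems 2 and 3. We know of no other earlier proof of their separation theorem.

Mean shift originates with Fukunaga and Hostetler [5] and was developed by Cheng [2]. Comaniciu and Meer [3] studied its convergence for the Epanechnikov kernel, and Fashing and Tomasi [4] interpreted each step as optimizing a bound on the density. Huang et al. [6] proved finite termination at a local maximum for a slightly modified procedure. Razakarivony and Barrau [8] proved finite termination for general distances. Our proof of Theorem 1 is the bound-optimization argument of these papers, written with weights. Their convergence theorems concern a single run, whereas Theorem 2 compares runs from different communities.

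Yamasaki and Tanaka [9] use connected components of a distance graph to analyze blurring mean shift. There the data points themselves move, and the graph is rebuilt at every step. Here both the data and the communities are fixed.

Bounding an average squared distance and then choosing a term no larger than the average is a standard device in convex geometry, familiar from Maurey's empirical method [7]. Claims (a) and (c) of Lemma 1 reprove a known fact: if a set lies in a ball of radius h, then every point of its convex hull is within h of the set. See, for example, Attali et al. [1]. Our contribution is to use the variance bound as the invariant of a run, which yields claim (b).

## 6. CONCLUSIONS

We proved the separation theorem behind SPLITTER from a single invariant: when h ≤ γ/√2, each center is the mean of a subset of its starting community with variance at most h². The invariant keeps every window nonempty and inside that community, so different communities have different modes. For arbitrary weighted point sets and initial clusters, the hypothesis on h is best possible already in the plane.

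## APPENDIX

Neither proof below is needed for Lemma 1 or Theorem 2.

**Proof of Theorem 1:** Let

$$
g(y)=\sum_{u\in S}w_u\max\{h^2-\|u-y\|^2,\,0\},
$$

so that g(x) > 0. If g(y) > 0, then N = N(y) is nonempty and the next center y⁺ = m(N) is defined. By Equation 2,

$$
g(y^+)\ \ge\ \sum_{u\in N}w_u\big(h^2-\|u-y^+\|^2\big)\ =\ g(y)+w(N)\,\|y^+-y\|^2 .
$$

Hence g stays positive along the run and strictly increases whenever the center moves. There are only finitely many possible centers, so the run is eventually constant. ∎

**Proof of Theorem 4:** Rescale so that h = 1. Choose R with max{1, γ} < R < √2, and put η = (2 − R²)/6. For 0 ≤ j ≤ ⌊R/η⌋, let t_j = R − jη. Let *layer j* consist of the points with first coordinate t_j on the circle of radius R about the origin o. Give this layer total weight 2ʲ, shared equally among its points. Layer 0 has one point and every other layer has two, so the weights are integers.

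Let C be the union of the layers, and give o an integer weight w_o > R·w(C)/(R − 1). Take S = C ∪ {o} with clusters C and {o}. These are distinct γ-communities because R > γ. Since N(o) = {o}, the mode of o is o. We show that this is also the mode of (R, 0) ∈ C.

Consider a center (s, 0) with 1 < s ≤ R. Its window misses o, and it contains layer j exactly when

$$
t_j\ \ge\ \varphi:=\frac{s^2+R^2-1}{2s}.
$$

Here φ > 0 and

$$
s-\varphi=\frac12\Big(s-\frac{R^2-1}{s}\Big)\ge\frac{2-R^2}{2}=3\eta .
$$

The window therefore consists of layers 0, …, J, where φ ≤ t_J < φ + η. By symmetry the next center is (s⁺, 0), where

$$
0<s^+=t_J+\eta\,\frac{\sum_{j=0}^{J}(J-j)2^j}{\sum_{j=0}^{J}2^j}
=t_J+\eta\,\frac{2^{J+1}-J-2}{2^{J+1}-1}<\varphi+2\eta\le s-\eta .
$$

So the run from (R, 0) reaches a center (s, 0) with 0 < s ≤ 1, whose window contains o. The following center has norm at most R·w(C)/w_o < R − 1 < 1. Its window contains o and no point of C, so the run moves to o and stays there. ∎
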